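# Max-Min Fairness Is the Only Symmetric, Efficient and Strategy-Proof Policy on the Capacity Regions of General Broadcast Channels

Claude

*Autonomous unpublished manuscript*

*Abstract* — We consider $K$ selfish users who report their private channels once to a transmitter and value the rate of information they receive about their own messages. There are no payments, any code may be used, and a user may have any memoryless channel with countable input and finite output alphabets. Among policies that choose the rates as a function of the reported capacity region, we show that max-min fairness is the only one that is symmetric, Pareto optimal and strategy-proof. For two users and finite alphabets, we drop symmetry and allow any dependence on the channels that respects duplication of input letters and grouping of channel uses. The Pareto optimal strategy-proof rules are then exactly the weighted max-min rules and the two dictatorships. Finally, for finite alphabets, we allow one round of secret pilots with feedback. A rule can then be implemented if and only if no user gains by degrading its own channel, and the largest fraction of the proportionally fair rate that can be guaranteed to every user is exactly $(K+1)/(2K)$.

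## I. Introduction

A broadcast transmitter usually learns the channels from the receivers that compete for them. Su and van der Schaar [1] showed that proportional fairness can be manipulated on a two-user binary symmetric broadcast channel, and that a user profits from knowing its competitor's report. They remarked that other allocation rules would induce other behavior. False reports have also been studied for opportunistic schedulers [2], and challenges have been proposed to detect them [3].

In this paper we ask which allocations *cannot* be manipulated, when the channels are arbitrary and the transmitter may use any code, including one that hides information from a user who overstates its channel. We obtain three answers, none of which needs a formula for the capacity region.

- For every $K$, max-min fairness is the only symmetric, Pareto optimal and strategy-proof function of the capacity region (Theorem 1). Here all channels with countable input alphabets are admitted.
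- For two users and finite alphabets, we classify all Pareto optimal strategy-proof rules that do not depend on how the channel is described (Theorem 2).
- For finite alphabets and with feedback, we characterize all implementable rules and find the best approximation to proportional fairness (Theorems 3 and 4).

Max-min rules are known to be truthful in related models, notably for excludable public outcomes [4] and resource allocation [5]. Our Lemma 2 adapts this fact, and our contribution is the converse. Bargaining theory characterizes max-min and weighted egalitarian solutions by postulating how the solution responds when the feasible set changes [6]–[8]. For example, Imai [7] assumes individual monotonicity and a form of independence of irrelevant alternatives. Here nothing of this kind is assumed. Incentives constrain only the rate of the user who changes its report, and that user may reshuffle the rates of all the others. The characterization in [9] also avoids assumptions on such reshuffling, but concerns single-peaked preferences on a known feasible set.

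For dividing goods without verification, Cole, Gkatzelis and Goel [10] truthfully guarantee a fraction $(1-1/K)^{K-1}$ of the proportionally fair value and prove the upper bound $(K+1)/(2K)$. Theorem 4 shows that the latter number is the exact answer for broadcast channels with a pilot test.

## II. The $K$-User Interaction for General Broadcast Channels

There are $K\ge2$ *users* and a *resource manager*, who operates the transmitter. The input alphabet $\mathcal X$ is public and is finite or countably infinite. The *private information* of user $i$ is a memoryless channel $W_i$ from $\mathcal X$ to a finite alphabet, and the user may announce any such channel $V_i$. The outputs are conditionally independent given the input. Logarithms are binary.

Let $C_i$ be the capacity of $W_i$, and let $\mathcal C(W)$ be the private-message capacity region of the profile $W=(W_1,\dots,W_K)$. It is a *region*: a nonempty compact convex subset of $\mathbb R_+^K$ that is closed under lowering coordinates. Its slice $\{y_i=0\}$ does not depend on $W_i$.

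A *rule* assigns to each reported profile $V$ a vector $R(V)\in\mathcal C(V)$. The manager serves $V$ by a sequence of public codes, possibly with stochastic encoders, for independent uniform messages $M_1,\dots,M_K$. Their rates tend to $R(V)$ and their error probabilities over $V$ tend to zero. Reports are held fixed as the blocklength $n$ grows. The *utility* of user $i$ is

$$u_i(V;W_i)=\limsup_{n\to\infty}\frac1n I(M_i;Y_i^n),\tag{1}$$

where $Y_i^n$ is the output of its true channel. The user can realize this rate by applying an outer code across blocks. Thus $u_i\le R_i(V)$, with equality for a truthful user.

A rule is *strategy-proof* if the codes can be chosen so that

$$u_i(V_i,W_{-i};W_i)\le R_i(W)\quad\text{for all }W,\ i,\ V_i.\tag{2}$$

It is *efficient* if $R(W)$ is always Pareto optimal in $\mathcal C(W)$. It is a *policy* if $R(W)=\varphi(\mathcal C(W))$ for some function $\varphi$, as is the case for proportional fairness. A policy is *symmetric* if $\varphi_i(S)=\varphi_k(S)$ whenever $S$ is invariant under exchanging coordinates $i$ and $k$.

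A user can simulate any degraded version of its channel. Hence every strategy-proof rule satisfies

$$R_i(V_i,W_{-i})\le R_i(W)\quad\text{if $V_i$ is a degraded version of }W_i.\tag{3}$$

Similarly, if $V_i$ can be simulated from the output of $W_i$ and one binary function of the input, the chain rule gives

$$R_i(V_i,W_{-i})\le R_i(W)+1.\tag{4}$$

A point $e$ of a region $S$ is *max-min fair* if

$$y\in S,\ y_i>e_i\ \Longrightarrow\ y_k<e_k\le e_i\ \text{ for some }k.\tag{5}$$

Every compact convex set has exactly one such point [11], which we denote by $e(S)$. It is Pareto optimal, and by uniqueness it defines a symmetric policy. A *weighted* max-min rule first divides the coordinates by fixed positive weights.

## III. Best Response under Max-Min Fairness

*Lemma 1:* Let the regions $S,S'$ have the same slice $\{y_i=0\}$, and put $e=e(S)$, $e'=e(S')$. If $u\le e'_i$ and $(u,e'_{-i})\in S$, then $u\le e_i$.

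*Proof:* Suppose $u>e_i$, and let $y=(u,e'_{-i})$. Among the users $k\ne i$ with $e'_k<e_k$, choose one with the smallest $e_k$. By (5), such a user exists and $e_k\le e_i$.

The point $(0,e_{-i})$ lies in $S'$ and exceeds $e'$ at $k$. So it is below $e'$ at some $l$ with $e'_l\le e'_k$. Since $e'_k<e_i<e'_i$, we have $l\ne i$, and hence $y_l=e'_l>e_l$. Now (5) gives $k'\neq i$ with $e'_{k'}<e_{k'}\le e_l<e_k$, contradicting the choice of $k$. ∎

*Lemma 2:* Every weighted max-min rule is strategy-proof, whichever codes are used.

*Proof:* Let user $i$ report $V_i$, and put $V=(V_i,W_{-i})$. A code for $V$ turns the true channel into $K$ point-to-point channels $M_k\to Y_k^n$. Independent outer codes with uniform symbols achieve the rates $I(M_k;Y_k^n)/n$ simultaneously. Therefore

$$(u_i,R_{-i}(V))\in\mathcal C(W).\tag{6}$$

Apply Lemma 1 to the rescaled regions. ∎

Under such a rule, the side information about competitors studied in [1] has no value, since the truth is a best response to all reports.

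## IV. Uniqueness of the Max-Min Fair Policy

The converse uses banks of binary symmetric channels (BSCs). A *switched channel* has a countable set of *modes* $o$, which one may think of as beams. Its input consists of a mode and $q$ bits for each user. User $i$ receives its own $q$ bits through independent BSCs whose crossover probabilities depend on the mode, and it is not told the mode. Its *value* $v_i(o)$ is the sum of the capacities of these BSCs.

Since $H(Y_i|X=x)=q-v_i(o)$ and $H(Y_i^n)\le nq$, every code satisfies

$$I(M_i;Y_i^n)\le\sum_{\tau=1}^n \mathbb E\,v_i(o_\tau).\tag{7}$$

A fixed mode achieves $v(o)=(v_1(o),\dots,v_K(o))$. Hence the capacity region is $S(v)$, the smallest region containing all $v(o)$. In particular, every region is a capacity region.

*Lemma 3:* Let $R$ be efficient and strategy-proof. Suppose that the values of user $i$ are lowered from $v_i$ to $w_i$ by adding independent Bernoulli noise, not depending on the mode, to its output bits. Then:

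(a) $R_i(w_i,v_{-i})\le R_i(v)$.

(b) The closed convex hull of the points $(v(o),w_i(o))$ contains a point $(R(v),\eta)$ with $\eta\le R_i(w_i,v_{-i})$.

*Proof:* Part (a) is (3). For (b), take the codes for $v$. Along a subsequence, the time averages of $\mathbb E(v(o_\tau),w_i(o_\tau))$ converge to some $(y,\eta)$. By (7), $R(v)\le y$, so efficiency gives $R(v)=y$.

Let $Y^n$ and $\tilde Y^n$ be the outputs of user $i$ before and after the noise is added. Adding independent noise cannot decrease entropy, so

$$I(M_i;Y^n)-I(M_i;\tilde Y^n)\le I(X^n;Y^n)-I(X^n;\tilde Y^n)\le\sum_\tau\mathbb E[v_i(o_\tau)-w_i(o_\tau)].$$

Thus a user with values $w_i$ who reports $v_i$ obtains at least $\eta$. Now apply (2). ∎

For a policy, Lemma 3 applies to all bounded values $w_i\le v_i$. Indeed, we may give user $i$ two blocks of BSCs, of total capacities $w_i(o)$ and $v_i(o)-w_i(o)$, and drown the second block in noise. We write $\varphi(v)$ for $\varphi(S(v))$.

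*Theorem 1:* For every $K\ge2$, a policy defined on all the channels of Section II is symmetric, efficient and strategy-proof if and only if it is max-min fairness.

*Proof:* Lemma 2 gives one direction. For the other, it suffices to prove $\varphi_j(S)\ge e_j(S)$ for all $S$ and $j$. Write $e=e(S)$, let $G=\{k:e_k<e_j\}$, and let $N$ be the set of remaining users. We use induction on $|G|$, over all regions at once.

Suppose $\varphi_j(S)<e_j$. Choose $r<e_j$ larger than $\varphi_j(S)$ and than every $e_k$ with $k\in G$. Let $z$ equal $e$ on $G$ and $r$ on $N$. Then $z\le e$.

*Step 1: The users in $G$ keep their rates.* We claim that

$$\varphi_G(S')=e_G\quad\text{if }z\in S'\text{ and $S'$ has the same projection on $G$ as }S.\tag{8}$$

Assume $G\neq\emptyset$, and put $\gamma=\max_{k\in G}e_k$ and $e'=e(S')$. By (5), a point of $S$ that exceeds $e$ at $l\in G$ is below $e$ at some $k'\in G$ with $e_{k'}\le e_l$. In particular, $e_G$ is Pareto optimal in the common projection.

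Suppose some $k$ has $e'_k<z_k$ and $e'_k\le\gamma$, and choose one with the smallest $e'_k$. Applying (5) in $S'$ to $z$ gives $l$ with $z_l<e'_l\le e'_k$. Since $\gamma<r$, we have $l\in G$. Applying the preceding observation to $(e'_G,0)\in S$ gives $k'\in G$ with $e'_{k'}<e_{k'}\le e_l<e'_k$. This contradicts the choice of $k$.

Hence $e'_G=e_G$, and $e'_k>\gamma$ on $N$. Each member of $G$ thus has fewer than $|G|$ users strictly below it in $e'$. By induction $\varphi_G(S')\ge e_G$, and (8) follows.

*Step 2: Reduction to extreme users.* Represent $S$ by a special mode $*$ with $v(*)=z$, and by *ordinary* modes whose values form a countable dense subset of $S$ containing $e$. We will change only the values of users in $N$ on ordinary modes. So (8) always applies, and by efficiency

$$\varphi(v)=(1-t)z+ty,\tag{9}$$

where $t\in[0,1]$ and $y$ is in the closed convex hull of the ordinary values.

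Let $\Lambda$ exceed all coordinates of points of $S$. Call a user in $N$ *low* if its value is $0$ on all ordinary modes, and *high* if it is $\Lambda$ on all of them. First make $j$ low. By Lemma 3(a), $\varphi_j<r$, so $\varphi(v)\ne z$. We process the other users in $N$ one at a time, preserving $\varphi(v)\neq z$, and hence $t>0$.

Suppose that some users are unprocessed and that all of them have $\varphi_k=r$. In (9), replace $y$ by the current value of the ordinary mode that originally had value $e$. This leaves the rates of $G$ and of the low and high users unchanged. Each unprocessed user gets $(1-t)r+te_k>r$, which contradicts efficiency.

So some unprocessed user has $\varphi_k\ne r$. Make it low if $\varphi_k<r$, and high if $\varphi_k>r$. By Lemma 3(a) the inequality persists, so still $\varphi(v)\ne z$. In the end, $N$ consists of a set $N^-\ni j$ of low users and a set $N^+$ of high users.

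*Step 3: Shrinking the high values.* Choose $\delta>0$ with $r+\delta<\Lambda$ and

$$|N^+|(r+\delta)<|N|\,r.\tag{10}$$

Lower the ordinary values of the high users to $r+\delta$, one user at a time. Before each change, $\varphi_j=(1-t)r$ with $t>0$. So the point in Lemma 3(b) puts weight $t$ on the ordinary modes, and the changed user receives at least $r+t\delta>r$. Thus $\varphi\ne z$ is preserved. We arrive at a region $P$ with $\varphi(P)\ne z$.

*Step 4: Reaching $P$ from a symmetric region.* Keep the mode $*$. Replace each ordinary mode by one copy for every $J\subset N$ with $|J|=|N^+|$. In this copy, $G$ keeps its values, $J$ has value $r+\delta$, and $N\setminus J$ has value $0$.

The new region is symmetric in the users of $N$, and by (10) their rates sum to at most $|N|r$. Symmetry and (8) give $\varphi\le z$, so $\varphi=z$ by efficiency.

Now make the users of $N^-$ low, one at a time. If $\varphi=z$ before a change, then (10) forces the point in Lemma 3(b) to put all its weight on $*$. The changed user therefore receives at least $r$. Since it is now low, $t=0$ in (9), and again $\varphi=z$.

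After these changes, the copy indexed by $J$ gives $r+\delta$ only to $J\cap N^+$. It is dominated by the copy indexed by $N^+$. The region is therefore $P$, and $\varphi(P)=z$, a contradiction. ∎

Infinite input alphabets serve only to represent curved regions. If only finite alphabets are admitted, the same proof, with the vertices and $e$ as ordinary modes, gives $\varphi(S)=e(S)$ for every polytope $S$.

Intuitively, a user who falsely claims to hear a mode loses information only while that mode is in use, whatever the code. Rarely used modes can therefore be claimed almost for free. A rule that rewards a user for what it *could* have received, as proportional fairness does, invites such claims.

## V. The Two-User Interaction under Arbitrary Rules

We now drop symmetry and let the rates depend on the channels themselves. In this section all alphabets are finite and, except in Corollary 1, $K=2$.

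Fix an integer $D$ and a vector $z$ with $0<z_1,z_2<D$. Consider the switched channel with three modes and values

$$v(*)=z,\qquad v(1)=(\alpha,0),\qquad v(2)=(0,\beta),\qquad 0\le\alpha,\beta\le D.\tag{11}$$

User $i$ has two blocks of $D$ identical BSCs. The first is pure noise except in mode $*$, and the second is pure noise except in mode $i$. Denote the users' channels by $B_1(\alpha)$ and $B_2(\beta)$, and the rates by $R(\alpha,\beta)$. Lemma 3 applies to lowering $\alpha$ or $\beta$.

*Lemma 4:* Every efficient strategy-proof rule has $R_2(D,0)\ge z_2$ or $R_1(0,D)\ge z_1$.

*Proof:* Suppose both fail. Efficiency gives $R(D,0)=(1-t)z+t(D,0)$ with $t>0$. Let $\delta>0$ be small, and put $\alpha=z_1+\delta$. By Lemma 3(b), $R_1(\alpha,0)\ge z_1+t\delta$, so $R_2(\alpha,0)\le(1-t)z_2$.

At $\beta=z_2$, mode $2$ is dominated by mode $*$ and has no weight in an efficient point. Two more applications of Lemma 3(b) give

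$$R_2(\alpha,z_2+\delta)\le R_2(\alpha,z_2)+\delta\le R_2(\alpha,0)+\delta<z_2.$$

Exchanging the users gives $R_1(z_1+\delta,z_2+\delta)<z_1$ as well. Since $z$ is feasible, this contradicts efficiency. ∎

Taking $z=(1,1)$ and giving any further users useless channels, we obtain an impossibility that needs no further assumption on the rule.

*Corollary 1:* For every $K\ge2$ and integer $D\ge2$, there is a finite input alphabet on which every efficient strategy-proof rule, at some profile, gives rate $1$ to a user of capacity $D$. Equal time sharing would give that user $D/K$.

Call a rule *description-invariant* if

$$R(W\circ\psi)=R(W),\qquad R(W^{\otimes m})=mR(W)\tag{12}$$

for every surjection $\psi:\mathcal X'\to\mathcal X$ and every $m$. Here $W\circ\psi$ renames or duplicates input letters, and $W^{\otimes m}$ treats $m$ channel uses as one. Neither changes the physical system. The *dictatorship* of a user gives it its capacity, and gives the other user the largest compatible rate.

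*Theorem 2:* For two users and finite alphabets, a description-invariant rule is efficient and strategy-proof if and only if it is a weighted max-min rule or a dictatorship.

Say that a strictly positive vector $z$ is *denied* to user $j$ if there is a profile $W$ such that $R_j(W)<z_j$ and some $z'\in\mathcal C(W)$ exceeds $z$ in both coordinates. The main step transfers a denial from an arbitrary channel to (11).

*Lemma 5:* Under an efficient, strategy-proof, description-invariant rule, no vector is denied to both users.

*Proof:* Let $z$ be denied to user 2 at $W$, and put $\mathcal C=\mathcal C(W)$ and $\rho=R(W)$. Fix an integer $d>\max(z_1,z_2,\log|\mathcal X|)$. Consider (11) with $D=md$ and with $mz$ in place of $z$. We show that $R_2(D,0)<mz_2$ for all large $m$. A denial to user 1 would likewise give $R_1(0,D)<mz_1$, and the two together, with common $d$ and $m$, contradict Lemma 4.

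Define a surjection $\psi$ from the inputs of (11) onto $\mathcal X^m$. In mode $1$ it is a surjective function of the second block of user 1, and in the other modes it is a fixed word. We use three successively better channels:

- $A_i=W_i^{\otimes m}\circ\psi$;
- $A_i'$, which also reveals whether the mode is $1$;
- $A_i''$, which in addition reveals the output of $B_i(0)$.

First, we bound the capacity region of $(A_1'',A_2'')$. Take a sequence of codes achieving a rate pair $R$. Let $\Phi$ be the sequence of mode-1 indicators, and let $Y_i$ and $Z_i$ be the output sequences of $A_i$ and $B_i(0)$. Let $t_n$ be the expected fraction of letters outside mode $1$. As in (7),

$$I(M_i;Z_i|\Phi,Y_i)\le nt_nmz_i.\tag{13}$$

Given $\Phi$, only the mode-1 positions of $Y_i$ are informative. Marton's inner bound [12] implies that, for every law of $(U_1,U_2,X)$, the pair $(I(U_1;Y_1)-I(U_1;U_2),\,I(U_2;Y_2))$ is dominated by a point of the capacity region. Apply it to those positions, with $U_i=M_i$ and conditionally on each value of $\Phi$, and average. We have $I(M_1;M_2|\Phi)\le H(\Phi)\le n$. With Fano's inequality, along a subsequence on which $t_n\to t$, we obtain

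$$R\le(1-t)my+tmz+(2,2)\quad\text{for some }y\in\mathcal C.\tag{14}$$

Consequently, for any profile made of these three kinds of channels, the capacity region contains $m\mathcal C$, and every limit point of $R/m$ as $m\to\infty$ lies in $\mathcal C$. For such profiles,

$$\limsup_m R_2/m\le\rho_2\quad\Longleftrightarrow\quad\liminf_m R_1/m\ge\rho_1.\tag{15}$$

The implication from right to left holds because $\rho$ is Pareto optimal. Conversely, a limit point with second coordinate at most $\rho_2$ and first coordinate below $\rho_1$ would be strictly dominated by $(1-\epsilon)\rho+\epsilon z'$ for small $\epsilon$. This contradicts efficiency for large $m$.

Second, we change one channel at a time. The conditions in (15) hold at $(A_1,A_2)$ by (12). They pass to $(A_1,A_2')$ by (4), and then to $(A_1'',A_2')$ by (3).

At $(A_1'',A_2'')$, efficiency and (14) give $tm\min_i(z_i'-z_i)\le2$, since otherwise $(1-t)my+tmz'$ would dominate $R$. By (13), a user with channel $A_2'$ who reports $A_2''$ thus loses at most $tmz_2=O(1)$. So (2) carries the conditions to $(A_1'',A_2'')$.

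By (3), $\limsup R_2/m\le\rho_2<z_2$ also at $(A_1'',B_2(0))$. The region of this profile contains $mz$ and $(mC_1,0)$, where $C_1>z_1$. Efficiency therefore gives $R_1\ge m(z_1+\epsilon)$ for some $\epsilon>0$ and all large $m$.

Finally, $A_1''$ can be simulated from $B_1(D)$ and the mode-1 indicator. By (4), $R_1(D,0)\ge m(z_1+\epsilon)-1>mz_1$. Hence $R_2(D,0)<mz_2$. ∎

*Proof of Theorem 2:* The listed rules are efficient and description-invariant. They are strategy-proof by Lemma 2, or by (6) in the case of a dictatorship.

Conversely, let $\mathcal D_j$ be the set of vectors denied to user $j$. It is open. It is preserved by lowering the other user's coordinate and, by (12), by multiplication by positive integers. We claim that every $z\in\mathcal D_2$ has a larger slope $z_2/z_1$ than every $\bar z\in\mathcal D_1$. Otherwise, by openness, we may assume $\bar z_1/z_1<\bar z_2/z_2$. Choose a fraction $a/b$ between these numbers. Then $(b\bar z_1,az_2)$ lies in both sets, contradicting Lemma 5.

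If $\mathcal D_j$ is empty, then $R_j(W)=C_j$ always, and efficiency makes the rule the dictatorship of $j$. Otherwise, let $\sigma\in(0,\infty)$ be the supremum of the slopes in $\mathcal D_1$. By openness, no vector of slope $\sigma$ is denied to either user. So $R(W)$ dominates the last point of the ray of slope $\sigma$ in $\mathcal C(W)$.

Only one Pareto optimal point does so, since the midpoint of two would exceed that last point in both coordinates. By (5), it is the max-min fair point with weights $(1,\sigma)$. ∎

## VI. Impact of a Pilot Test

We now let the manager gather side information about the channels. Alphabets are finite, and users may send to the manager over private noiseless links at any time. A rule is *implementable with feedback* if some protocol achieves $R(W)$ when everyone follows it, and no single user can obtain more than $R_i(W)$ by deviating. In (1), $n$ now counts all channel uses, and $Y_i^n$ is replaced by everything the user observes.

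The test below is a challenge in the spirit of [3]. It supplies partial verification in the sense of [13].

*Theorem 3:* A rule is implementable with feedback if and only if it satisfies (3). One round of $o(n)$ pilots suffices.

*Proof:* In any protocol, a user can simulate a degraded channel and behave as prescribed for that channel. So (3) is necessary.

For sufficiency, after the reports $V$, send $\ell=\lceil\sqrt n\,\rceil$ secret independent pilots $X^\ell$ with the uniform law $p$. Each user returns a string $Z^\ell$, which should be its output. It passes if the joint type of $(X^\ell,Z^\ell)$ is within $\ell^{-1/4}$ of $p(x)V_i(z|x)$. Then use a code for $R(V)$, replacing the message of each failing user by an independent dummy. Honest users pass with probability tending to one.

Suppose a user with output $Y^\ell$ deviates, and let $Q$ be the joint type of $(Y^\ell,Z^\ell)$. Given $(Y^\ell,Z^\ell)$, the pilots are independent with laws $p(x|Y_\tau)$. By Chebyshev's inequality, applied to this conditional law and to the type of $Y^\ell$, the tested type is within $o(1)$ in probability of

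$$p(x)\sum_yW_i(y|x)Q(z|y).$$

The degraded versions of $W_i$ with the given output alphabet form a compact set. If $V_i$ is not among them, the user passes with vanishing probability. Its information about $M_i$ is at most this probability times $H(M_i)$, so its utility is zero. If $V_i$ is among them, its utility is at most $R_i(V_i,W_{-i})\le R_i(W)$. ∎

Let $\mathcal A$ be the set of users of positive capacity. The *proportionally fair* point $\pi$ maximizes $\prod_{k\in\mathcal A}y_k$ over $S=\mathcal C(W)$. Equivalently, $\sum_{k\in\mathcal A}s_k/\pi_k\le|\mathcal A|$ for all $s\in S$.

*Theorem 4:* For finite alphabets and every $K\ge 2$:

(a) Max-min fairness applied to the normalized rates $R_i/C_i$, $i\in\mathcal A$, is efficient and implementable with feedback, and gives every user at least $C_i/K$.

(b) The largest $\kappa$ such that some rule implementable with feedback always gives $R_i\ge\kappa\pi_i$ to every user is $\kappa=(K+1)/(2K)$.

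The rule in (a) is Imai's bargaining solution [7]. By Corollary 1, it is not strategy-proof without feedback. The rule constructed for (b) need not be efficient.

*Proof:* (a) Efficiency is immediate, and the rate guarantee follows by applying (5) to equal time sharing. To check (3), let $V_i$ be a degraded version of $W_i$ with capacity $\theta C_i$. The case of zero capacity is trivial. Otherwise, let $e'$ and $e$ be the max-min fair points of the normalized regions of $(V_i,W_{-i})$ and $W$. The latter region contains $(\theta e'_i,e'_{-i})$. Lemma 1 gives $\theta e'_i\le e_i$, which is (3).

(b) Put $\mathcal A_i=\mathcal A\setminus\{i\}$, and define

$$\mu_i=\max\Big\{y_i:\ y\in S,\ \sum_{k\in\mathcal A_i}\frac{s_k}{y_k}\le|\mathcal A_i|+1\ \text{ for all }s\in S\Big\}.\tag{16}$$

The constraints force $y_k\ge C_k/K$ on $\mathcal A_i$, so the feasible set is compact. It contains $\pi$, so $\mu_i\ge\pi_i$. The inequalities in (16) do not depend on $W_i$, while $S$ can only shrink when $W_i$ is degraded. Hence $\mu$ satisfies (3). It remains to show that $\kappa\mu\in S$.

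For $i\in\mathcal A$, let $y^i$ attain (16), and put $a_{ik}=y^i_k/\mu_k$ for $k\in\mathcal A$. Then $a_{ii}=1$. For $i\ne k$, add the constraint for $y^i$ at $s=y^k$ to the constraint for $y^k$ at $s=y^i$. Each third user $l\in\mathcal A$ contributes $y^k_l/y^i_l+y^i_l/y^k_l\ge2$. This leaves $1/a_{ik}+1/a_{ki}\le4$, and hence $a_{ik}+a_{ki}\ge1$. For every probability vector $\lambda$ on $\mathcal A$,

$$\sum_{i,k}\lambda_i\lambda_ka_{ik}\ge\frac12+\frac12\sum_i\lambda_i^2\ge\frac{K+1}{2K}.\tag{17}$$

So some $i$ has $\sum_k\lambda_ka_{ik}\ge\kappa$. By the minimax theorem, a convex combination of the $y^i$ dominates $\kappa\mu$. Theorem 3 now implements the rule $\kappa\mu$.

For the upper bound we adapt the argument of [10]. Take $K$ modes, with $v_i(i)=1$ and $v_i(o)=1/2$ for $o\ne i$. Give each user one BSC per mode, which is pure noise in the other modes.

If user $i$ drowns all but its $i$th BSC in noise, then $v(i)$ is proportionally fair. Indeed, at every other mode the sum of the ratios is $0+2+(K-2)=K$. By (3), a rule with guarantee $\kappa'$ must therefore give every user at least $\kappa'$ at $v$. The sum rate at $v$ is at most $(K+1)/2$, so $\kappa'\le(K+1)/(2K)$. ∎

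## VII. Conclusions

The manipulation found in [1] is not peculiar to proportional fairness. When arbitrary channels are reported once, every symmetric efficient policy other than max-min fairness can be manipulated, whatever codes are used. A pilot test of vanishing cost removes every obstacle except a user's ability to degrade its own channel.

The uniqueness results rely on the full range of channels, and restricted families such as Gaussian channels may admit further rules. We have not classified asymmetric policies, or rules that look beyond the capacity region, for three or more users. The best approximation to proportional fairness without feedback also remains to be found in this model.
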